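# On sampling integer labelings of an arbitrary graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a graph with $n$ vertices and $m$ edges, and let $r_v$ be nonnegative integers with total $R$. Consider all ways of placing nonnegative integers on the edges with sum exactly $r_v$ at each vertex $v$. We show that they can be approximately counted and almost uniformly sampled, with error $\varepsilon$, in randomized time $(n+m+R)^{O(\log n)}\varepsilon^{-O(1)}$. The graph and the margins are arbitrary. The time is quasi-polynomial when the margins are written in unary. The proof uses a discrete form of the Hadwiger–Ohmann cut. This also gives an exchange inequality for the counts, and an eigenvalue bound, inverse polynomial in $n$ and $R$, for the natural walk on symmetric contingency tables with unrestricted diagonal.

## 1. Introduction

A standard way to choose a random element of a large set is to run a Markov chain on it. The difficulty lies in proving that the chain need not run for long. Chung, Graham and Yau [CGY96] approached this by eigenvalue estimates for walks on the lattice points of a polytope containing a large ball. Their examples include contingency tables, tables with prescribed zeros, and symmetric tables. At the end of their Section 6 they single out a more general family: the nonnegative integer weights on the edges of an arbitrary graph which have a prescribed sum $r_v$ at every vertex $v$. We call these the *labelings* with *margins* $r$. The question considered here is what can be done when there is no large ball.

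Two cases have recently been settled. For bipartite graphs, labelings are contingency tables with prescribed zeros. After much work on special margins (e.g., [DKM97]), a fully polynomial approximation scheme for all margins, even in binary, was given in [O26b]; see also [CL26]. When every $r_v=1$, labelings are perfect matchings. Here the work of [JS89] and [JSV04] was extended to all graphs in [O26a]; see also [LM26].

Neither case contains the general problem. The counts are log-concave for bipartite graphs, and odd cycles destroy this property. Tutte's reduction to perfect matchings [T54] decides whether a labeling exists, but it counts a labeling $x$ with weight proportional to $\prod_e 1/x_e!$, which can be exponentially far from uniform. To our knowledge, no subexponential approximation scheme was known for arbitrary graphs and margins.

Throughout, $n\ge 2$ is the number of vertices, $m$ is the number of edges, and $R=\sum_v r_v$.

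**Theorem 1.** *There are randomized algorithms which, given any graph, any margins and $0<\varepsilon<1$, run in time $(n+m+R)^{O(\log n)}\varepsilon^{-O(1)}$ and*

(a) *estimate the number of labelings within a factor $1\pm\varepsilon$, with probability at least $3/4$;*

(b) *output a labeling, if one exists, whose distribution is within $\varepsilon$ of uniform in total variation.*

This extends to the class of integer programs for which Edmonds and Johnson [EJ70] solved the optimization problem.

**Corollary.** *Let $A$ be an integer matrix whose columns have $\ell^1$ norm at most $2$. The integer solutions of $b\le Ax\le b'$, $l\le x\le u$, with finite integer bounds, can be counted and sampled in the same sense in time $N^{O(\log N)}\varepsilon^{-O(1)}$, where $N$ is the size of the input in unary.*

Thus approximate counting for this class is not NP-hard, unless NP has randomized quasi-polynomial algorithms. With $3$ in place of $2$, even deciding whether a solution exists is NP-complete.

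The substitute for log-concavity is the following inequality. Let $Z(r)$ be the number of labelings with margins $r$. A *step from $a$ toward $b$* is a signed unit vector $s$ with $\|b-a-s\|_1<\|b-a\|_1$.

**Theorem 2.** *For any graph, any $r,r'\in\mathbb Z^V$ and any step $s$ from $r'$ toward $r$,*
$$\sqrt{Z(r)Z(r')}\ \le\ \sum_{s'}\sqrt{Z(r-s-s')\,Z(r'+s+s')},$$
*where $s'$ runs over the steps from $r'+s$ toward $r$. The same holds if each labeling $x$ is counted with weight $\prod_e\lambda_e^{x_e}$, where all $\lambda_e>0$.*

This is a quantitative form of the fact that the feasible margins form a jump system [BC95].

The method also applies to the walk on symmetric tables in [CGY96]. The eigenvalue bound given there requires all row sums to be at least of order $n^3$. We obtain a weaker bound which holds for all row sums.

**Theorem 3.** *Consider the symmetric $n\times n$ nonnegative integer tables with row sums $r$, in which only $m$ specified off-diagonal pairs may be nonzero and the diagonal is unrestricted. Suppose there are at least two tables. Choose one of the $m$ pairs $\{i,j\}$ and a sign at random, add $\pm1$ to the entries $(i,j),(j,i)$ and $\mp1$ to $(i,i),(j,j)$, and stay put if an entry would become negative. The second largest eigenvalue of this walk is at most $1-(100\,m^2n^3R^4)^{-1}$.*

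All three theorems rest on one construction. Given two sets of labelings, we repeatedly cut both into pieces of equal probability, in such a way that corresponding pieces lie in boxes which differ by translation along a single alternating walk. Either side's cuts may then be followed at any stage, and this replaces the usual injection that switches a path between two matchings.

Several ideas are borrowed. Cutting two sets in equal proportions is due to Hadwiger and Ohmann [HO56]. Following a single discrepancy was used for $0$–$1$ labelings by Chen and Gu [CG24], and combining a coupling with a martingale decomposition appears in [CFJMYZ25]. From [O26a] we take the addition of weak artificial edges, their ultrametric structure, and the use of a tree to choose chords of an alternating cycle. Choosing weights by convex minimization follows [CL26].

Theorem 1 falls short of a fully polynomial scheme in two respects: the exponent is $O(\log n)$, and the margins are in unary. We do not know how to remove either restriction.

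## 2. Background

Graphs may have loops and multiple edges. We identify vertices and edges with unit vectors in $\mathbb Z^V$ and $\mathbb Z^E$. Define a linear map $\partial$ by $\partial e=u+v$ for an edge $e$ with ends $u,v$. The set of labelings is
$$\Omega(r)=\{x\in\mathbb Z_{\ge0}^E:\partial x=r\}.$$

Give each edge an *activity* $\lambda_e>0$, and write $\lambda^x=\prod_e\lambda_e^{x_e}$. Let $Z(r)=\sum_{x\in\Omega(r)}\lambda^x$ and $\mu_r(x)=\lambda^x/Z(r)$.

A *box* is a product of finite intervals of nonnegative integers, one for each edge. Let $Z_r(W)$ be the total weight of $\Omega(r)\cap W$. If $W$ and $W-\pi$ are both boxes, then
$$Z_r(W)=\lambda^{\pi}\,Z_{r-\partial\pi}(W-\pi).\tag{1}$$
Similarly,
$$\mu_r(x_e\ge1)=\lambda_e\,Z(r-\partial e)/Z(r).\tag{2}$$

Fix $\mu=\mu_r$ and a real function $f$ on $\Omega(r)$, and write $F(W)=\mathbb E_\mu[f\mid W]$. We reveal a random labeling as follows. For each edge $e$ in turn, and for $a=0,\dots,R-1$, ask whether $x_e>a$. The conditional means of $f$ form a martingale which goes from $\mathbb Ef$ to $f$ in $mR$ steps.

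The question $(e,a)$ is informative only on the boxes $W$ in which the earlier edges are fixed, $x_e\in[a,R]$, and the later edges range over $[0,R]$. These boxes are disjoint, and so are their translates $W+e$. The labelings in $W$ for which the answer is yes are exactly those in $W+e$.

Put $q=\mu(W+e)/\mu(W)$. The martingale increment $\Delta$ vanishes on $W$ unless $0<q<1$, in which case
$$\begin{aligned}\mathbb E[\,|\Delta|\,;W]&=2\mu(W+e)\,|F(W+e)-F(W)|,\\ \mathbb E[\Delta^2;W]&=\mu(W)\,\frac{q}{1-q}\,\big(F(W+e)-F(W)\big)^2.\end{aligned}\tag{3}$$

Next we define the walk used for Theorem 1. Set
$$\ell=2\lfloor\log_2 2n\rfloor+1,\qquad \Xi=\{\xi\in\mathbb Z^E:\|\xi\|_1\le 8\ell+1\}.$$
The walk $M$ chooses $\xi\in\Xi$ uniformly. If $x+\xi\in\Omega(r)$, it moves there from $x$ with probability $\frac12\min(1,\lambda^\xi)$. Otherwise it stays at $x$. This walk is reversible with respect to $\mu$, and its eigenvalues lie in $[0,1]$. Its Dirichlet form $\mathcal E$ satisfies
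$$4|\Xi|\,\mathcal E(f)=\sum_y h(y),\qquad h(y)=\sum_{y'\in\Omega(r)\cap(y+\Xi)}\min\{\mu(y),\mu(y')\}\,\big(f(y)-f(y')\big)^2.\tag{4}$$

Suppose that $\mathbb E|f-\mathbb Ef|\le C\sqrt{\mathcal E(f)}$ for all $f$. Then every initial distribution $\nu\le C_0\mu$ satisfies
$$\|\nu M^t-\mu\|_1\le C\sqrt{C_0/t}.\tag{5}$$
Indeed, $(1-z)z^{2t}\le1/t$ on $[0,1]$, so the density $f=\nu/\mu$ has $\mathcal E(M^tf)\le\mathbb Ef^2/t\le C_0/t$.

## 3. The basic set-up

We start in one dimension. All intervals are intervals of integers.

**Claim 1.** *Let $P,Q$ be probability distributions on a finite interval $I$, and suppose that $P$ has the strictly larger mean. Then there are finitely many proper subintervals $I_j$ of $I$, shifts $s_j\in\{0,1\}$, and weights $\alpha_j,\beta_j>0$ such that*
$$\sum_j\alpha_j\mathbf 1_{I_j}\le\mathbf 1_I,\qquad \sum_j\beta_j\mathbf 1_{I_j-s_j}\le\mathbf 1_I,$$
*and*
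$$p_j:=\alpha_jP(I_j)=\beta_jQ(I_j-s_j)>0,\qquad\sum_jp_j=1.$$

*Proof.* Call a pair of intervals $(J,J')$ with $P(J),Q(J')>0$ *close* if each endpoint of $J$ exceeds the corresponding endpoint of $J'$ by $0$ or $1$.

Suppose $J=[c,d]$ and $J'=[c,d']$ with $d'\in\{d-1,d\}$. Let $\Phi$ and $\Gamma$ be the distribution functions of $P(\cdot\mid J)$ and $Q(\cdot\mid J')$. Suppose that $\Phi(k)<\Gamma(k)$ for some $k$, and take the least such $k$. Then $c\le k<d$ and $\Gamma(k-1)\le\Phi(k)<\Gamma(k)$. Hence
$$\Phi(k)=\tau\,\Gamma(k)+(1-\tau)\,\Gamma(k-1)$$
for some $\tau\in[0,1)$. Split $(J,J')$ into the following pairs, discarding those of probability zero.

| first interval | second interval | probability $p$ | weight $\beta$ |
|---|---|---|---|
| $[c,k]$ | $[c,k]$ | $\tau\,\Gamma(k)$ | $\tau$ |
| $[c,k]$ | $[c,k-1]$ | $(1-\tau)\,\Gamma(k-1)$ | $1-\tau$ |
| $[k+1,d]$ | $[k+1,d']$ | $\tau\,(1-\Gamma(k))$ | $\tau$ |
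| $[k+1,d]$ | $[k,d']$ | $(1-\tau)(1-\Gamma(k-1))$ | $1-\tau$ |

Set $\alpha=p/\Phi(k)$ in the first two rows and $\alpha=p/(1-\Phi(k))$ in the last two. The new pairs are close, and their first intervals are shorter than $J$. The weighted indicators sum to at most $\mathbf 1_J$ and $\mathbf 1_{J'}$, respectively. On either side, $p$ is the weight times the conditional probability of the new interval.

The hypothesis on the means allows us to split $(I,I)$ in this way. We then continue with every pair whose two lengths differ.

If such a pair is $([c,d],[c,d-1])$ and $P(d)=0$, shorten its first interval. If $P(d)>0$, then $\Phi(d-1)<1=\Gamma(d-1)$, and we can split again.

The only other possibility is $([c+1,d],[c,d])$. This reduces to the previous case on shifting $Q$ up by one and exchanging the two sides, an operation which preserves closeness.

The total length of a pair decreases each time, so we end with close pairs of equal length. Multiplying weights and probabilities along the successive splits proves the claim. ■

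We now compare $\mu_r$ with $\mu_{r'}$. A *state* consists of a walk $v_0,e_1,v_1,\dots,e_t,v_t$ in the graph, in which repetitions are allowed, together with two boxes $W,W'$ such that
$$W=W'+\pi,\qquad\pi=e_1-e_2+e_3-\cdots\pm e_t,$$
and $Z_r(W),Z_{r'}(W')>0$. Note that
$$\partial\pi=v_0-(-1)^tv_t.$$
We start from a state with $t=0$ or $t=1$, whose boxes we call $W_0,W_0'$. As long as
$$(-1)^t\,(r-r'-\partial\pi)_{v_t}>0,\tag{6}$$
we make a *cut*, defined as follows.

Let $X$ and $X'$ have the laws $\mu_r(\cdot\mid W)$ and $\mu_{r'}(\cdot\mid W')$. Both $X$ and $X'+\pi$ take values in $W$, and $\partial(X-X'-\pi)=r-r'-\partial\pi$. By (6), some edge $e$ at $v_t$ satisfies
$$(-1)^t\,\mathbb E(X-X'-\pi)_e>0.$$
Take the first such edge and apply Claim 1 to the laws of $X_e$ and $(X'+\pi)_e$. The former plays the role of $P$ when $t$ is even, and the latter does when $t$ is odd.

Choose $j$ with probability $p_j$, and restrict the two variables to their respective intervals. If $s_j=1$, append $e$ to the walk. The result is again a state. Each cut shrinks the boxes, so the process stops, and (6) then fails.

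Let $\sigma$ denote a complete run, with final boxes $W_\sigma,W'_\sigma$. Every cut assigns one of the weights $\alpha_j,\beta_j$ to $X$ and the other to $X'$. Let $\alpha_\sigma$ be the product of the weights assigned to $X$, and $\beta_\sigma$ the product of those assigned to $X'$. The probability of the run telescopes:
$$p(\sigma)=\alpha_\sigma\frac{Z_r(W_\sigma)}{Z_r(W_0)}=\beta_\sigma\frac{Z_{r'}(W'_\sigma)}{Z_{r'}(W_0')}.\tag{7}$$

The essential point is that the two sides can be mixed. For a fixed set $S$ of positive integers, with complement $S^c$, put
$$\pi_S=\sum_{i\in S,\ i\le t}(-1)^{i-1}e_i.$$
From a cut made while the walk has length $i-1$, take the weight of $X$ if $i\in S$, and the weight of $X'$ otherwise. Let $\omega_S(\sigma)$ be the product of these weights. Thus $\omega_S\,\omega_{S^c}=\alpha_\sigma\beta_\sigma$. Write $W_0^S=W_0$ if $1\in S$, and $W_0^S=W_0'$ otherwise.

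**Claim 2.** (a) *For every $S$,*
$$\sum_\sigma\omega_S(\sigma)\,\mathbf 1_{W'_\sigma+\pi_S(\sigma)}\le\mathbf 1_{W_0^S}.$$
*In particular, $\sum_\sigma\alpha_\sigma\mathbf 1_{W_\sigma}\le\mathbf 1_{W_0}$ and $\sum_\sigma\beta_\sigma\mathbf 1_{W'_\sigma}\le\mathbf 1_{W'_0}$.*

(b) *Every $x\in W_\sigma$ satisfies $x\ge e_1+e_3+e_5+\cdots$.*

*Proof.* (a) Follow the box $W'+\pi_S=W-\pi_{S^c}$, which starts as $W_0^S$. Consider a cut made at length $i-1$.

If $i\in S$, the cut does not change $\pi_{S^c}$. The possible new boxes are then the possible new boxes $W$, all translated by the same vector. By Claim 1, their indicators, multiplied by the weights of $X$, sum to at most the old indicator. If $i\notin S$, the cut does not change $\pi_S$, and the same argument applies to $W'$ and $X'$. Induction over the tree of runs gives the inequality. For the last assertion, take $S$ to be everything or nothing.

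(b) When an odd-numbered edge is appended, $X_e$ is restricted to an interval $I_j$ with $I_j-1\subseteq I$. This raises the lower endpoint of its interval by at least one, and lower endpoints never decrease. If we start at $t=1$, the first edge is accounted for by $W_0=W_0'+e_1$. ■

Suppose now that every run ends with $\partial\pi=r-r'$. By (1), the final laws of $X$ and $X'+\pi$ coincide. Draw $x$ from this law and put $x'=x-\pi$. The probability of the outcome $(\sigma,x)$ is
$$p(\sigma,x)=\frac{\alpha_\sigma\lambda^x}{Z_r(W_0)}=\frac{\beta_\sigma\lambda^{x'}}{Z_{r'}(W_0')}.$$
By Claim 2(a), the laws of $x$ and $x'$ are bounded above by $\mu_r(\cdot\mid W_0)$ and $\mu_{r'}(\cdot\mid W_0')$, and so equal them. We have therefore constructed a coupling. For every $S$ it satisfies
$$p(\sigma,x)^2=\frac{\omega_S(\sigma)\,\omega_{S^c}(\sigma)\,\lambda^x\lambda^{x'}}{Z_r(W_0)\,Z_{r'}(W_0')},\tag{8}$$
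and, for every function $\phi\ge0$ on $\mathbb Z^E$,
$$\sum_{\sigma,x}\omega_S(\sigma)\,\phi(x'+\pi_S)\le\sum_{y\in W_0^S}\phi(y).\tag{9}$$

## 4. A direct application: the exchange inequality

*Proof of Theorem 2.* We may assume $Z(r)Z(r')>0$. Exchanging $r$ and $r'$ if necessary, we may also assume $s=+v_0$. Start the process at $v_0$ with $t=0$, from a box containing $\Omega(r)\cup\Omega(r')$.

Put $s'=-(-1)^tv_t$, so that $\partial\pi=s+s'$. Condition (6) fails exactly when $(-1)^t(r-r'-s)_{v_t}<0$, that is, when $s'$ is a step from $r'+s$ toward $r$. By (7) and (1),
$$\begin{aligned}p(\sigma)^2Z(r)Z(r')&=\alpha_\sigma\beta_\sigma\, Z_r(W_\sigma)\,Z_{r'}(W_\sigma')\\&=\alpha_\sigma Z_{r'+s+s'}(W_\sigma)\cdot\beta_\sigma Z_{r-s-s'}(W'_\sigma).\end{aligned}$$
Take square roots and sum over the runs ending with a given $s'$. The Cauchy–Schwarz inequality and Claim 2(a) give
$$\Pr(s')\sqrt{Z(r)Z(r')}\le\sqrt{Z(r'+s+s')\,Z(r-s-s')}.$$
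Now sum over $s'$. ■

For example, for distinct vertices $u,v$ we obtain
$$\Big|\sqrt{Z(r+u-v)Z(r-u+v)}-\sqrt{Z(r+u+v)Z(r-u-v)}\,\Big|\le Z(r).$$
If $u,v$ are on the same side of a bipartite graph, the second product is zero. This recovers a log-concavity property of contingency tables known from the theory of Lorentzian polynomials (see [BLP23]). In general the second product is needed. For two isolated loops with odd margins, both products equal $1$ while $Z(r)=0$.

## 5. Symmetric contingency tables

Identify a symmetric table with its vector of off-diagonal entries. The tables form the set $\Sigma(r)=\{x\in\mathbb Z_{\ge0}^E:\partial x\le r\}$, and the moves are $x\to x\pm e$.

*Proof of Theorem 3.* For a function $f$ on $\Sigma(r)$, let
$$\gamma(y)=\max_{e:\,y_e\ge1}|f(y)-f(y-e)|,\qquad\gamma(0)=0.$$
Write $\mathbb E_r$ and $\|\cdot\|_r$ for the mean and the $L^2$ norm under the uniform distribution on $\Sigma(r)$. We first show that if $r_v\ge1$, then
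$$|\mathbb E_rf-\mathbb E_{r-v}f|\le3Rn^{3/2}\|\gamma\|_r.\tag{10}$$

Regard each diagonal entry as an edge with only one end. Run the process of Section 3 with unit activities, $r'=r-v$, $v_0=v$ and $t=0$, from a box containing all the tables. The left side of (6) equals $1$ until a one-ended edge is appended, say as $e_L$. At that point we stop, with $\partial\pi=r-r'$. Hence (8) and (9) apply. By Claim 2(b), $L\le2R$.

For even $t<L$ take $S=\{1,\dots,t\}$ and $y_t=x'+\pi_S$. Then $y_t$ has row sums $r-v_t$, while $x'+\pi_{S^c}$ has row sums $r-v+v_t$. Both are nonnegative by Claim 2(a).

Off the diagonal, consecutive terms of the sequence $x'=y_0,y_2,y_4,\dots,x$ differ by adding at most one unit and removing at most one unit. Passing through their coordinatewise minima gives
$$|f(x)-f(x')|\le\gamma(x)+2\sum_{t<L,\ t\text{ even}}\gamma(y_t).$$

For every vertex $w$ we have $|\Sigma(r'+w)|\le n|\Sigma(r')|$, since a member of the first set enters the second after lowering at most one edge at $w$. Thus (8), (9) and the Cauchy–Schwarz inequality give, for fixed $t$ and $w$,
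$$\mathbb E[\gamma(y_t);\,t<L,\ v_t=w]\le\left(\frac{|\Sigma(r'+w)|\sum_{y\in\Sigma(r-w)}\gamma(y)^2}{|\Sigma(r')|\,|\Sigma(r)|}\right)^{1/2}\le\sqrt n\,\|\gamma\|_r.$$
Summing over at most $R$ values of $t$ and $n$ values of $w$ proves (10).

Now reveal the off-diagonal entries as in Section 2. Consider a box $W$ for the question $(e,a)$, with $e=uv$ and $0<q<1$. After translation, the tables in $W$ form a set $\Sigma(r^*)$ for a subgraph, and those in $W+e$ form $\Sigma(r^*-u-v)+e$.

Removing the unit on $e$ changes the mean of $f$ by at most $\mathbb E[\gamma\mid W+e]$. We then apply (10) twice. All the sets involved have relative size at least $q$ in $\Sigma(r^*)$, so
$$|F(W+e)-F(W)|\le7Rn^{3/2}q^{-1/2}\,\mathbb E[\gamma^2\mid W]^{1/2}.$$

On $W$, the probabilities of the successive values of $x_e$ are nonincreasing. There are at most $R/2+1\le R$ values, so $1-q\ge1/R$. Summing (3) over the boxes and the $mR$ questions gives
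$$\operatorname{Var}f\le49\,mn^3R^4\,\mathbb E\gamma^2.$$
The Dirichlet form of the walk is at least $\mathbb E\gamma^2/2m$, and the theorem follows. ■

## 6. Treelike activities

In the preceding section the diagonal absorbed the errors in the margins of the intermediate tables. With exact margins these errors must be repaired by other edges. We describe a situation in which this can be done cheaply. In this section and the next, a *pair* of vertices may consist of one vertex taken twice.

Call the activities *$K$-treelike* if there are numbers $\rho_v>0$, a tree $T$ with at most $2n$ nodes and positive branch lengths, and a map from $V$ to the nodes of $T$, with the following properties. Writing $d$ for distance in $T$ and $\Lambda(u,v)=\rho_u\rho_v\exp(-d(u,v))$:

(i) every edge with ends $u,v$ has activity at most $\Lambda(u,v)$;

(ii) every pair $u,v$ is joined by an edge of activity at least $\Lambda(u,v)/K$.

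**Claim 3.** *Suppose that every pair of vertices is joined by an edge $e$ with $\mu_r(x_e\ge1)\ge\eta>0$. Then the activities are $4n^2\eta^{-2}$-treelike.*

*Proof.* Put $g_{uv}=Z(r-u-v)/Z(r)$, and define $g_{uvwo}$ similarly. By (2), every edge with ends $u,v$ has $\lambda_e\le1/g_{uv}$, and one of them has $\lambda_e\ge\eta/g_{uv}$.

For all vertices $u,v,w,o$,
$$\sqrt{g_{uw}g_{vo}}\le\sqrt{g_{uv}g_{wo}}+\sqrt{g_{vw}g_{uo}}+\sqrt{g_{uvwo}}.$$
This is trivial if $\{u,w\}$ meets $\{v,o\}$. Otherwise it is Theorem 2 for the margins $r-u-w$ and $r-v-o$, with $s=v$. Adding a unit on the best edge joining $v$ and $w$ shows that $g_{uvwo}\le g_{uo}g_{vw}/\eta$.

Fix $o$, and set $D(u,v)=\big(g_{uv}/(g_{uo}g_{vo})\big)^{1/2}$ and $c=1+\eta^{-1/2}$. We get
$$D(u,w)\le D(u,v)+c\,D(v,w).\tag{11}$$

Let $B(u,v)$ be the minimum of $\max_iD(u_{i-1},u_i)$ over all sequences $u=u_0,\dots,u_j=v$ with $j\ge1$. It suffices to consider $j\le n$, so (11) gives $B\le D\le cnB$. Also $B$ is symmetric and
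$$B(u,w)\le\max\{B(u,v),B(v,w)\}.$$

Take a ray $\{v\}\times[\log B(v,v),\infty)$ for each vertex, and identify the rays of $u$ and $v$ from height $\log B(u,v)$ upward. The $n$ initial points span a tree with at most $2n$ nodes, in which
$$d(u,v)=2\log B(u,v)-\log B(u,u)-\log B(v,v).$$
With $\rho_v=1/(g_{vo}B(v,v))$, we have $1/g_{uv}=\Lambda(u,v)\,B(u,v)^2/D(u,v)^2$. Hence (i) and (ii) hold with $K=c^2n^2/\eta\le4n^2\eta^{-2}$. ■

Our aim is the following estimate.

**Theorem 4.** *If the activities are $K$-treelike, then for all feasible margins with $R\ge2$ the walk $M$ satisfies*
$$\mathbb E|f-\mathbb Ef|\le(KmR)^{O(\log n)}\sqrt{\mathcal E(f)}\qquad\text{for all }f.$$

We will need to switch a closed alternating walk a little at a time. The next claim says in what order.

**Claim 4.** *Let $T_1,\dots,T_L$, $L\ge2$, be subtrees of a tree with $\nu$ nodes, such that $T_i$ meets $T_{i+1}$ for all $i$ modulo $L$. Regard $1,\dots,L$ as the corners of a polygon whose side $i$ joins corners $i$ and $i+1$. Call a pair of distinct corners a chord if their subtrees meet.*

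*The sides can be ordered so that every initial segment $S$ is accounted for by a list of at most $2\lfloor\log_2\nu\rfloor+1$ chords, in this sense: at each corner, the number of sides from $S$ and the number of chords from the list have the same parity.*

*Proof.* We use induction on $\nu$. Choose a node $c$ whose removal leaves components with at most $\nu/2$ nodes. Let $i_1<\dots<i_j$ be the corners whose subtrees contain $c$.

If $j\le1$, all the other subtrees lie in a single component. Intersect every $T_i$ with this component and apply induction.

If $j\ge2$, take the arcs from $i_a$ to $i_{a+1}$ one after another, where $i_{j+1}=i_1$. The arcs already completed are accounted for by at most one chord, namely $\{i_1,i_a\}$. An arc with one side needs no ordering, which settles the case $\nu=1$.

In a longer arc, the subtrees at the interior corners lie in one component $T'$. The subtrees at both ends contain $c$ and meet $T'$, so both contain the neighbor of $c$ in $T'$. Close the arc with an extra side $\{i_a,i_{a+1}\}$, intersect its subtrees with $T'$, and order its sides by induction. Then delete the extra side from the order, using it as a chord where necessary. Altogether we have used at most two more chords than the induction supplies. ■

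**Claim 5.** *Assume the activities are $K$-treelike. Let $e_1,\dots,e_L$ be a closed walk of even length, and let*
$$x=z+e_1+e_3+\dots+e_{L-1},\qquad x'=z+e_2+e_4+\dots+e_L$$
*lie in $\Omega(r)$, where $z\ge0$. Then there are labelings $x'=y_0,y_1,\dots,y_L=x$ and $\bar y_0,\dots,\bar y_L$ in $\Omega(r)$, with $y_j-y_{j-1}\in\Xi$, such that for each $j$,*
$$\mu(x)\mu(x')\le K^{2\ell}\mu(y_j)\mu(\bar y_j),\tag{12}$$
$$y_j=x'+\pi_S+\xi,\qquad\bar y_j=x'+\pi_{S^c}+\bar\xi.\tag{13}$$
*Here $S\subseteq\{1,\dots,L\}$ is a union of at most $\ell+1$ intervals, and $\|\xi\|_1,\|\bar\xi\|_1\le4\ell$.*

*Proof.* Apply Claim 4, with $T_i$ the path in $T$ between the ends of $e_i$. Corner $i$ stands for the edge $e_i$, and side $i$ for the vertex $v_i$ shared by $e_i$ and $e_{i+1}$. Let $S$ consist of the first $j$ sides, and take its list of at most $\ell$ chords. For $j=0$ and $j=L$ take the empty list. Call a corner *marked* if it lies on a listed chord.

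At each side, an end of an odd-numbered edge meets an end of an even-numbered edge. If the side is in $S$, give the odd end to $y_j$ and the even end to $\bar y_j$. Otherwise do the reverse.

An unmarked corner has both of its sides in $S$ or neither, so both ends of its edge go to the same recipient. Start $y_j$ and $\bar y_j$ at $z$, and add each unmarked edge to its recipient. Their margins now fall short of $r$ by the multisets $U$ and $\bar U$ of marked ends which they received.

Consider one connected component of the graph formed by the listed chords, and restrict $U,\bar U$ to its corners. The edge at a corner has its ends divided between $U$ and $\bar U$ exactly when the corner lies on an odd number of listed chords. The number of such corners is even, so $|U|$ and $|\bar U|$ are even.

Pair off $U$, and separately $\bar U$, so as to minimize the total distance in $T$. A minimal pairing uses each branch at most once, since two paths sharing a branch could be reconnected more cheaply. Suppose a given branch is used $a$ times by the first pairing, $\bar a$ times by the second, and $b$ times by the paths $T_i$ of the component. Counting ends on one side of the branch gives $a+\bar a\equiv b\pmod2$. If $b=0$, the paths $T_i$ all lie on one side of the branch, because their union is connected, and then $a=\bar a=0$. In every case, therefore, $a+\bar a\le b$. So the two pairings together are no longer than the marked edges which they replace.

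For each pair in each component, add a unit on an edge supplied by (ii). This completes $y_j$ and $\bar y_j$ to labelings. At most $2\ell$ marked edges have been replaced by equally many new ones. The factors $\rho_v$ cancel, so (i) and (ii) give (12).

The vector $x'+\pi_S$ consists of $z$, the odd-numbered edges in $S$, and the even-numbered edges outside $S$. It differs from $y_j$ only in marked and new edges, and likewise for $\bar y_j$. This gives (13). Membership in $S$ changes at no more than $2\ell$ corners, which bounds the number of intervals. Finally, (13) implies $\|y_j-y_{j-1}\|_1\le8\ell+1$. ■

*Proof of Theorem 4.* Fix a question $(e,a)$. For each of its boxes $W$ with $\mu(W+e)>0$, run the process of Section 3 with
$$r'=r,\qquad t=1,\qquad e_1=e,\qquad W_0=W+e,\qquad W_0'=W.$$
Condition (6) fails exactly when the walk is closed and has even length $L$. Then $\partial\pi=0$, so we obtain a coupling $(x,x')$ of $\mu(\cdot\mid W+e)$ and $\mu(\cdot\mid W)$. By Claim 2(b), we have $L\le R$ and Claim 5 applies. Thus
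$$\sum_W\mu(W+e)\,|F(W+e)-F(W)|\le\sum_{W,\sigma,x,j}\mu(W+e)\,p(\sigma,x)\,|f(y_j)-f(y_{j-1})|.\tag{14}$$

In each term choose $i\in\{j-1,j\}$ for which $\mu(y_i)$ is smaller. Call the triple $(S,\xi,\bar\xi)$ given by (13) for $y_i$ the *pattern* of the term. By (8), (12), the definition of $h$, and $\mu(W+e)\le\mu(W)$, the term is at most
$$K^{\ell}\,\Big(\omega_S(\sigma)\,h(x'+\pi_S+\xi)\Big)^{1/2}\Big(\omega_{S^c}(\sigma)\,\mu(x'+\pi_{S^c}+\bar\xi)\Big)^{1/2}.$$
Here $h$ and $\mu$ are extended by zero outside $\Omega(r)$.

Fix $j$ and the pattern, and sum this expression over all $W,\sigma,x$. As $W$ varies, the boxes $W_0^S$ are disjoint, and so are the boxes $W_0^{S^c}$. By the Cauchy–Schwarz inequality, (9) and (4), the sum is at most
$$K^\ell\Big(\sum_yh(y)\Big)^{1/2}\Big(\sum_y\mu(y)\Big)^{1/2}=2K^\ell\sqrt{|\Xi|\,\mathcal E(f)}.$$

There are at most $R(R+1)^{2\ell+2}(2m+1)^{8\ell}$ choices of $j$ and the pattern, and $|\Xi|\le(2m+1)^{8\ell+1}$. So (14) is at most $(KmR)^{O(\log n)}\sqrt{\mathcal E(f)}$. By (3), summing over the $mR$ questions proves the theorem. ■

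## 7. General graphs

We now prove Theorem 1. The plan is to add artificial edges, and to keep each of them just likely enough for Claim 3 to apply.

First decide whether a labeling exists, and find one if it does. This can be done by replacing each $v$ with $r_v$ copies and applying Edmonds' matching algorithm [E65]. Assume that one exists.

Attach to each $v$ a pendant vertex of margin $2$, and increase $r_v$ by $2$. This does not change the number of labelings, and makes all margins at least $2$.

Next add a set $A$ of *artificial* edges, one for every pair of vertices, loops included. The original edges have activity $1$, and $e\in A$ has activity $\exp(\theta_e)$. From now on $n,m,R$ refer to the enlarged instance, and $N=n+m+R$. Write $Z_\theta$ and $\mu_\theta$ for the total weight and the distribution at margins $r$. Conditioned on $x_A=0$, the distribution $\mu_\theta$ is uniform on the labelings we want.

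**Building up the margins.** At $\theta=0$ the activities are $1$-treelike, with a tree of one node. Let $r^*$ be any feasible margins, and let $e=uv$ satisfy $\partial e\le r^*$. Then
$$\mu_{r^*}(x_e\ge1)=Z(r^*-u-v)/Z(r^*)\ge1/(2m^2).\tag{15}$$
To see this, view $x\in\Omega(r^*)$ as a multiset of edges, and choose an edge-end at $u$ and a different one at $v$. If they belong to the same copy of an edge, delete it. Otherwise delete both copies and join their other ends by an artificial edge. This maps $\Omega(r^*)$ to $\Omega(r^*-u-v)$. The original labeling is determined by its image and the deleted edges, for which there are at most $m+m^2$ choices.

Write $r=\partial(f_1+\dots+f_{R/2})$ with $f_j\in A$, and let $r^j=\partial(f_1+\dots+f_j)$. Adding $f_j$ to a sample from $\mu_{r^{j-1}}$ gives a sample from $\mu_{r^j}(\cdot\mid x_{f_j}\ge1)$. By (15), this distribution is at most $2m^2\mu_{r^j}$. Thus Theorem 4 and (5) let us pass from each of these distributions to the next, starting from the zero labeling and ending at $\theta=0$ with margins $r$.

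**Suppressing the artificial edges.** Let $\bar x(\theta)$ be the mean of $x_A$ under $\mu_\theta$, and let $|\cdot|$ denote the Euclidean norm. Set
$$\kappa=(48N^4)^{-2},\qquad\zeta=\kappa^2/(2N^2).$$
Average $x_A$ over enough samples at $\theta=0$ to obtain a vector $z$ with $|z-\bar x(0)|\le\zeta$. By (15), $z_e\ge1/(4N^2)$ for every $e\in A$. Also $\sum_ez_e\le R/2$.

For $1/(2N)\le c\le1$ define
$$\Psi_c(\theta)=\log Z_\theta-c\langle z,\theta\rangle+\frac\kappa2|\theta|^2.$$
Its gradient is $\bar x(\theta)-cz+\kappa\theta$. Its Hessian is $\operatorname{Cov}(x_A)+\kappa I$, which lies between $\kappa I$ and $N^2I$.

**Claim 6.** *If $|\nabla\Psi_c(\theta)|\le\kappa$, then $\mu_\theta(x_e\ge1)\ge1/(16N^4)$ for every $e\in A$. If in addition $c=1/(2N)$, then $\mu_\theta(x_A=0)\ge1/2$.*

*Proof.* Every labeling satisfies $\langle x_A,\theta\rangle\le\log Z_\theta$. The vector $cz$ is a convex combination of such vectors $x_A$, because $z$ is one and some labeling has $x_A=0$. Hence $\Psi_c(\theta)\ge\kappa|\theta|^2/2$.

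On the other hand, strong convexity gives
$$\Psi_c(\theta)\le\Psi_c(0)+\frac{|\nabla\Psi_c(\theta)|^2}{2\kappa}\le m\log(R+1)+\frac\kappa2\le N^2+\frac12.$$
It follows that
$$|\bar x(\theta)-cz|\le\kappa+\kappa|\theta|\le3N\sqrt\kappa=\frac1{16N^3}.$$
Since $cz_e\ge1/(8N^3)$ and $x_e\le N$, the first assertion follows. If $c=1/(2N)$, the mean of $\sum_{e\in A}x_e$ is at most $1/4+1/(16N^2)<1/2$, which gives the second. ■

Start with $\theta_0=0$ and $c_0=1$, and put $G_j=\nabla\Psi_{c_j}(\theta_j)$. Use samples from $\mu_{\theta_j}$ to find $\hat G_j$ with $|\hat G_j-G_j|\le\zeta$, and set
$$\theta_{j+1}=\theta_j-N^{-2}\hat G_j,\qquad c_{j+1}=\max\{c_j-\zeta/N,\ 1/(2N)\}.$$
If $H_j$ is the average Hessian on the segment from $\theta_j$ to $\theta_{j+1}$, then
$$G_{j+1}=G_j-N^{-2}H_j\hat G_j+(c_j-c_{j+1})z.$$
Therefore
$$|G_{j+1}|\le(1-\kappa/N^2)\,|G_j|+2\zeta.$$
Since $|G_0|\le\zeta$, induction gives $|G_j|\le\kappa$ for every $j$.

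By Claims 6 and 3, Theorem 4 applies at every $\theta_j$ with $K=N^{O(1)}$. Moreover,
$$\tfrac12\le\exp\langle\theta_{j+1}-\theta_j,x_A\rangle\le2\tag{16}$$
for every labeling, so $\mu_{\theta_j}\le4\mu_{\theta_{j+1}}$. Once more (5) lets us pass from each distribution to the next. After $J=N^{O(1)}$ steps we reach $c_J=1/(2N)$.

**Sampling and counting.** Each time a sample is needed, we produce it independently. Start from the zero labeling and pass through all the distributions constructed so far, running $M$ for $t$ steps at each. Errors in total variation add along this sequence. Thus any error bound $(\varepsilon/N)^{O(1)}$ is achieved with $t=N^{O(\log n)}\varepsilon^{-O(1)}$.

By Chebyshev's inequality, $(N/\varepsilon)^{O(1)}$ samples make $z$ and all the $\hat G_j$ as accurate as required, except with probability $\varepsilon/10$. The vectors $\theta_j$ have polynomial size, and it suffices to compute them and the transition probabilities to polynomially many bits.

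For (b), draw $O(\log(2/\varepsilon))$ samples from $\mu_{\theta_J}$ and output the first with $x_A=0$. If there is none, output the labeling found at the start.

For (a), the required number is
$$\mu_{\theta_J}(x_A=0)\ \prod_{j<J}\frac{Z_{\theta_{j+1}}}{Z_{\theta_j}}\ \prod_{j=1}^{R/2}\mu_{r^j}(x_{f_j}\ge1)^{-1}.$$
Each ratio in the middle is the mean under $\mu_{\theta_j}$ of the variable in (16). So this expression involves polynomially many means of variables in $[0,2]$, each mean being at least $1/(2m^2)$. Another $(N/\varepsilon)^{O(1)}$ samples estimate it within a factor $1\pm\varepsilon$, except with probability $1/10$. This proves Theorem 1. ■

## Appendix

We reduce the Corollary to Theorem 1. Introduce slack variables and translate, so that the system becomes $Ax=b$, $0\le x\le u$. A zero column is an independent uniform choice and may be set aside.

Let $E_1$ be the set of columns of norm $1$. Adding all the equations shows that $\sum_{e\in E_1}x_e\equiv\sum_vb_v\pmod 2$. Take the least $c\ge\sum_eu_e$ of this parity. Add a variable $0\le y\le c$ and the equation
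$$\sum_{e\in E_1}x_e+2y=c.$$
Every solution extends uniquely. Every column now has norm $2$, so it has two signed ends, which may lie in the same row.

Take the rows as vertices, with the right-hand sides as margins. Replace a variable $0\le x_e\le u_e$ by a path between its ends, of length $3$ if the signs agree and of length $2$ if they differ. Give the internal vertices margin $u_e$. The edges of the path then carry $x_e$ and $u_e-x_e$ alternately, and we arrange that $x_e$ appears at a positive end and $u_e-x_e$ at a negative end. For each negative end, add $u_e$ to the margin of its row.

If some margin is negative, there are no solutions. Otherwise the solutions correspond bijectively to the labelings of the resulting graph, whose size and margins are polynomial in the unary input. ■

## References

[BC95] A. Bouchet and W. H. Cunningham, Delta-matroids, jump systems, and bisubmodular polyhedra, SIAM J. Discrete Math. 8 (1995), 17–32.

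[BLP23] P. Brändén, J. Leake and I. Pak, Lower bounds for contingency tables via Lorentzian polynomials, Israel J. Math. 253 (2023), 43–90.

[CFJMYZ25] X. Chen, W. Feng, Z. Ju, T. Miao, Y. Yin and X. Zhang, Faster mixing of the Jerrum–Sinclair chain, arXiv:2504.02740.

[CG24] Z. Chen and Y. Gu, Fast sampling of $b$-matchings and $b$-edge covers, in Proc. ACM–SIAM Symp. on Discrete Algorithms, 2024.

[CGY96] F. R. K. Chung, R. L. Graham and S.-T. Yau, On sampling with Markov chains, Random Structures Algorithms 9 (1996), 55–77.

[CL26] X. Chen and K. Liu, An FPRAS for counting common bases of two matroids, arXiv:2610.06724.

[DKM97] M. Dyer, R. Kannan and J. Mount, Sampling contingency tables, Random Structures Algorithms 10 (1997), 487–506.

[E65] J. Edmonds, Paths, trees, and flowers, Canad. J. Math. 17 (1965), 449–467.

[EJ70] J. Edmonds and E. L. Johnson, Matching: a well-solved class of integer linear programs, in Combinatorial Structures and their Applications, Gordon and Breach, New York, 1970, pp. 89–92.

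[HO56] H. Hadwiger and D. Ohmann, Brunn-Minkowskischer Satz und Isoperimetrie, Math. Z. 66 (1956), 1–8.

[JS89] M. Jerrum and A. Sinclair, Approximating the permanent, SIAM J. Comput. 18 (1989), 1149–1178.

[JSV04] M. Jerrum, A. Sinclair and E. Vigoda, A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries, J. ACM 51 (2004), 671–697.

[LM26] C. Liu and B. Meng, A simplified proof of the FPRAS for counting perfect matchings, arXiv:2610.26803.

[O26a] OpenAI, A fully polynomial randomized approximation scheme for perfect matchings in general graphs (preprint, 2026), github.com/openai/math.

[O26b] OpenAI, An FPRAS for cell-bounded contingency tables (preprint, 2026), github.com/openai/math.

[T54] W. T. Tutte, A short proof of the factor theorem for finite graphs, Canad. J. Math. 6 (1954), 347–352.
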